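# Differentially private quantum sensor networks with unbounded fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classical curator limits the influence of each record by clipping it to a fixed range. An entangled sensor network never learns its records, and existing private protocols assume instead that every field lies in range. We ask what privacy costs without this assumption, when accuracy is still required only in range. We show that Heisenberg scaling is then impossible, and we find the law that replaces it. For $n$ qubit sensors and fixed sensing time $t$, the optimal mean-squared error for the average is asymptotically that of classical optimal noise addition for data in an interval of width $2\ln n/(t\ln\ln n)$, whatever the true range. We also determine the optimal error up to universal constants for all times, all ranges, and all privacy levels $1/n\le\varepsilon\le1$. The matching protocol stays private under arbitrary time-dependent local Hamiltonians. Finally, the average of a nonlinear function of the fields has error exponent $\min\{2,2/\rho\}$, where $\rho$ is the order of that function as an entire function.

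## I. Introduction

Entanglement lets $n$ qubit sensors estimate the average of local fields $\theta_1,\dots,\theta_n$ with mean-squared error $O(1/n^2)$, which is called Heisenberg scaling [1]. Spencer, Shi, Khabiboulline, Alagic, and Gorshkov [2] showed that this scaling is compatible with differential privacy [3], given a trusted curator or an honest fraction of nodes. Their protocols calibrate noise to the width $\Delta$ of an interval that is assumed to contain every field.

This assumption leaves out the people who may need privacy most, such as a patient with an abnormal signal or the owner of an unusually rich deposit. Classically the remedy is free. One clips each record to the interval, so that privacy holds for all data and nothing changes for data in range. An entangled sensor has no record to clip, because its field goes directly into a shared phase. Can a sensor network clip data that it never sees?

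We show that it can, at a price that we determine exactly. After a finite sensing time, the output distribution is a band-limited function of each field. Accuracy forces the response to a typical node to be linear on the interval, to within about $1/n$. A band-limited response that is this close to linear must stay linear far outside the interval, so outliers enter the estimate faithfully.

| Protocol | Private for | $n\sqrt{\mathrm{MSE}}$ at fixed $t,\Delta,\varepsilon$ | Optimality |
|---|---|---|---|
| Global Laplace mechanism [2] | Fields in range | $O(1)$ | Heisenberg scaling |
| Screening (Sec. III B) | All static fields | $\Theta(\ln n/\ln\ln n)$ | Exact leading constant |
| Coherent clipping (Sec. III C) | All local Hamiltonians | $\Theta(\ln n/\ln\ln n)$ | Up to a universal factor |

Other work on private sensor networks studies which combinations of parameters are identifiable [4, 5], and Ref. [6] studies the fusion of reports from faulty sensors. Nonlinear functions have been treated in the long-time limit, where they can be linearized [7, 8]. That method does not apply at fixed time, and Ref. [2] leaves private nonlinear estimation open. The closest classical result is the tradeoff between bias, accuracy, and privacy of Kamath et al. [9], where the curator can read the data. To our knowledge, the cost of clipping an unknown Hamiltonian parameter has not been considered.

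Our lower bounds draw on the finite-bandwidth method in metrology [10], polynomial approximation in functional estimation [11], extrapolation of entire functions [12], and the idea of hiding a record among shuffled ones [13]. The coherent protocol adapts the arcsine series for fractional queries [14] and linear combinations of unitaries [15]. Student noise was used for privacy in Ref. [16].

Section II sets up the model. Section III proves the lower bounds and gives the protocols with a trusted curator. Section IV removes the curator, and Sec. V concludes. The Appendix analyzes the screening test.

### A. Main result

Let $I=[-\Delta/2,\Delta/2]$. For continuous $g:I\to\mathbb R$, let $q_g(\boldsymbol\theta)=\frac1n\sum_i g(\theta_i)$. We take $g(x)=x$ unless stated otherwise.

**Definition 1 (Range-free privacy).** A protocol with output $Q$ is *range-free $(\varepsilon,\delta)$-private* if
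$$\Pr\nolimits_{\boldsymbol\theta}[Q\in A]\le e^\varepsilon\Pr\nolimits_{\boldsymbol\theta'}[Q\in A]+\delta$$
for all events $A$ and all $\boldsymbol\theta,\boldsymbol\theta'\in\mathbb R^n$ differing in one coordinate. We omit $\delta$ when it is zero. The error is measured only in range:
$$\mathrm{MSE}=\sup_{\boldsymbol\theta\in I^n}\mathbb E\,(Q-q_g(\boldsymbol\theta))^2,\qquad \mathcal E=n\sqrt{\mathrm{MSE}}.$$

Let $\mathrm{MSE}^*$ be the infimum over range-free $\varepsilon$-private protocols with sensing time $t$. We prove three results.

1. *Exact cost at fixed time* (Theorems 1 and 3). For fixed $t,\Delta,\varepsilon>0$,
$$\mathrm{MSE}^*=(1+o(1))\,v(\varepsilon)\Big(\frac{2R_n}{n}\Big)^2,\qquad R_n=\frac{\ln n}{t\ln\ln n},\tag{1}$$
where $v(\varepsilon)$ is the optimal classical noise variance in Eq. (5). Heisenberg scaling remains impossible for every fixed $\delta<1$.

2. *All parameters* (Theorems 2 and 4). For $1/n\le\varepsilon\le1$,
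$$\mathrm{MSE}^*=\Theta\Big(\min\Big\{\Delta^2,\frac{R^2}{n^2\varepsilon^2}\Big\}\Big),\quad\text{where } R\ge\Delta\text{ solves }(R/\Delta)^{tR}=n\varepsilon.\tag{2}$$
The implied constants are universal.

3. *Nonlinear functions* (Theorem 5). For fixed $t,\Delta$ and $\varepsilon\le1$, the exponent in $\mathrm{MSE}^*=O(n^{-\alpha})$ has supremum $\min\{2,2/\rho\}$, where $\rho$ is the order of a nonconstant $g$ as an entire function.

The gap in Eq. (2) can be polynomial. When $t\Delta=\varepsilon=n^{-1/3}$, privacy restricted to $I^n$ allows $\mathcal E=O(1/t+\Delta/\varepsilon)=O(n^{1/3}\Delta)$. Range-free privacy forces $\mathcal E=\Omega(n^{2/3}\Delta)$.

## II. Preliminaries

### A. Entangled sensor network

The sensors evolve under $H(u)=H_c(u)+\frac12\sum_i\theta_i\sigma_i^z$ for total time $t$, counting all shots. We allow arbitrary field-independent controls, ancillas that do not feel the fields, and adaptive measurements. Gates are instantaneous.

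A node can apply the phase $e^{is\theta}$ in time $T$ for any $|s|\le T/2$. It starts its sensor in $|1\rangle$ and flips it at time $T/2+s$. The sensor always ends in $|0\rangle$, so an ancilla can control $s$ coherently.

Both of our protocols use the following readout. Suppose that the sum $S$ to be estimated satisfies $|S|\le P/2$. Given $s_{\max}>0$, let $d=1+\lfloor Ps_{\max}/\pi\rfloor$ and $s_l=\pi l/P$. The nodes share the GHZ-type *pointer* state
$$\sqrt{\frac2{d+1}}\sum_{l=0}^{d-1}\sin\frac{\pi(l+1)}{d+1}\,|s_l\rangle^{\otimes n}.$$
Suppose that branch $s$ acquires the phase $e^{isX}$. Each node makes the canonical phase measurement on its qudit, and the outcomes are added. After rescaling, this gives $X+Z$ modulo $2P$, where $|Z|\le P$ and the law of $Z$ does not depend on $X$.

For this state, $\mathbb E\sin^2(\pi Z/2P)=\sin^2(\pi/(2d+2))$ [18]. Since $|Z|\le P|\sin(\pi Z/2P)|$, it follows that
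$$\sqrt{\mathbb EZ^2}\le 5/s_{\max}.\tag{3}$$
The curator adds noise $\eta$ and releases $Q$, where $nQ=\frac P\pi\arcsin\sin\frac{\pi(X+Z+\eta)}P$. This folding map has period $2P$, is 1-Lipschitz, and fixes $S$. Hence
$$|nQ-S|\le|X-S+Z+\eta|.\tag{4}$$

### B. Classical differential privacy

Consider probability measures $\nu$ on $\mathbb R$ with $\nu(A)\le e^\varepsilon\nu(A+u)$ for all measurable $A$ and all $|u|\le1$. Geng and Viswanath [17] proved that the least second moment among them is
$$v(\varepsilon)=\frac{2^{-2/3}e^{-2\varepsilon/3}(1+e^{-\varepsilon})^{2/3}+e^{-\varepsilon}}{(1-e^{-\varepsilon})^2}.\tag{5}$$
It is attained by a bounded, exponentially decaying *staircase* density.

We write $\mathrm{St}(b)$ for the Student distribution with density proportional to $(1+y^2/b^2)^{-2}$. Its variance is $b^2$, and its log-density is $(2/b)$-Lipschitz.

### C. Band-limited functions

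**Lemma 1 (Finite bandwidth).** Fix all fields except $\theta_j=x$, and let $|\phi|\le1$. Then $x\mapsto\mathbb E\,\phi(Q)$ extends to an entire function $F$ with $|F(z)|\le e^{t|\mathrm{Im}\,z|}$.

*Proof.* Purify the protocol and defer its measurements. In the interaction picture of the controls, the Dyson series defines the final vector $\Psi_z$ as an entire function of $z=\theta_j$. The anti-Hermitian part of the generator has norm $|\mathrm{Im}\,z|/2$, so $\|\Psi_z\|\le e^{t|\mathrm{Im}\,z|/2}$. Take $F(z)=\langle\Psi_{\bar z}|\phi(Q)|\Psi_z\rangle$. ∎

We also use two classical inequalities [19, Theorems 6.2.4 and 11.1.2]. If $h$ is entire of exponential type at most $t$ and $|h|\le M$ on $\mathbb R$, then
$$|h(z)|\le Me^{t|\mathrm{Im}\,z|}\ \text{ on }\mathbb C,\qquad |h^{(r)}|\le Mt^r\ \text{ on }\mathbb R.\tag{6}$$

**Lemma 2 (Extrapolation).** Let $G$ be analytic with $|G|\le M$ on the unit disc, and let $k\ge1$. Suppose that $|G|\le\beta$ at the points $w_r=\omega\cos(\pi r/k)$, for $0\le r\le k$. Then, for real $w$ with $0<\omega\le|w|<1$,
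$$|G(w)|\le\beta\Big(\frac{2|w|}\omega\Big)^k+\frac M{1-|w|}\Big(\frac{|w|+\omega}{1-\omega}\Big)^{k+1}.$$

*Proof.* Let $p$ be the interpolant of $G$ at these points. The Lagrange basis polynomials alternate in sign at $w$. Therefore $|p(w)|\le\beta|T_k(w/\omega)|\le\beta(2|w|/\omega)^k$, where $T_k$ is the Chebyshev polynomial. Hermite's formula gives
$$G(w)-p(w)=\frac1{2\pi i}\oint\frac{G(\zeta)}{\zeta-w}\prod_{r=0}^k\frac{w-w_r}{\zeta-w_r}\,d\zeta.$$
Letting the contour approach the unit circle yields the second term. ∎

## III. Centralized network

In this section a trusted curator runs the protocol, and only $Q$ must be private. The lower bounds therefore also hold in models with less trust.

### A. Failure of Heisenberg scaling

We first construct random inputs in which the value at one node is almost invisible.

**Lemma 3 (Hiding one node).** Let $x_0,\dots,x_k\in I$ be distinct. There are a random index $J$ and random values $\Theta_i\in I$, for $i\ne J$, with the following property. Let $\Theta^x$ be the vector obtained by putting $x$ in position $J$. Then, for every $r$, the laws of $\Theta^{x_r}$ and $\Theta^{x_0}$ are within $k/n$ in total variation.

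*Proof.* Draw $N_1,\dots,N_k$ independently and uniformly from $\{0,\dots,\lceil n/k\rceil-1\}$. Their sum is at most $n-1$. Take $N_r$ copies of $x_r$ for each $r\ge1$, and pad with copies of $x_0$ to length $n-1$. Append $x$ and permute uniformly.

For $x\in\{x_0,\dots,x_k\}$, the result is a uniformly random arrangement with given counts of $x_1,\dots,x_k$. Changing $x$ from $x_0$ to $x_r$ shifts one uniform count by 1. This changes its law by $1/\lceil n/k\rceil$ in total variation. ∎

Run a protocol on $\Theta^x$, and define the *apparent contribution* of node $J$ by
$$Y_x=nQ-\sum_{i\ne J}g(\Theta_i).$$
By conditioning on $J$ and the other values, we see that the laws of $Y_x$ and $Y_{x'}$ inherit the privacy inequality for all real $x,x'$. For the same reason, Lemma 1 applies to $\mathbb E\,\phi(Y_x)$.

**Theorem 1 (Lower bound at fixed time).** Fix $t,\Delta,\varepsilon>0$, and consider range-free $(\varepsilon,\delta)$-private protocols for the average as $n\to\infty$. If $\delta\to0$, then $\liminf\mathcal E^2/(2R_n)^2\ge v(\varepsilon)$. If $\delta<1$ is fixed, then $\liminf\mathcal E/R_n>0$.

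*Proof.* Fix $\xi\in(0,1)$ and set
$$k=\Big\lfloor\frac{(1-\xi)\ln n}{\ln\ln n}\Big\rfloor,\qquad L=\frac kt,\qquad\omega=\frac\Delta{4L},\qquad z(w)=\frac{2Lw}{1+w^2}.$$
The points $x_r=z(\omega\cos(\pi r/k))$ lie in $I$. Apply Lemma 3 to them, and let $U_x=Y_x-x$ be the error in the sum.

We first show that the law of this error hardly depends on $x$, even far outside $I$. Fix $y\in\mathbb R$ and let
$$f(x)=\mathbb Ee^{iyU_x/2L}-\mathbb Ee^{iyU_{x_0}/2L}.$$
The error is a function of the input vector and $Q$, so Lemma 3 gives $|f(x_r)|\le2k/n$. Lemma 1 gives $|f(z)|\le2e^{(k+|y|/2)|\mathrm{Im}\,z|/L}$. For $|w|<1$,
$$\frac{|\mathrm{Im}\,z(w)|}L=\frac{2|\mathrm{Im}\,w|(1-|w|^2)}{|1+w^2|^2}\le\frac{1-|w|^4}{|1+w^2|^2}=\mathrm{Re}\,\frac{1-w^2}{1+w^2}.$$
Thus the function
$$G(w)=f(z(w))\exp\Big[-\Big(k+\frac{|y|}2\Big)\frac{1-w^2}{1+w^2}\Big]$$
satisfies Lemma 2 with $M=2$ and $\beta=2k/n$. For fixed $a>0$ and $w=\pm e^{-a}$, we obtain
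$$|f(\pm L/\cosh a)|\le e^{(k+|y|/2)\tanh a}\Big[\frac{2k}n\Big(\frac{8k}{t\Delta}\Big)^k+e^{-ka+o(k)}\Big].$$
This tends to zero, because $k^k\le n^{1-\xi}$, $e^{O(k)}=n^{o(1)}$, and $\tanh a<a$. Hence $f(uL)\to0$ for every fixed $y$ and every fixed $u$ with $0<|u|<1$.

Now suppose that $\mathcal E^2/(2L)^2\to c<\infty$ along a subsequence. Since $\mathbb EU_{x_0}^2\le\mathcal E^2$, the law of $U_{x_0}/2L$ converges along a further subsequence to some $\nu$ with second moment at most $c$. By Lévy's continuity theorem, $U_{uL}/2L$ has the same limit for each $u$ above.

Apply privacy to $Y_{uL}$ and $Y_{-uL}$, and pass to the limit. For every continuous $\phi:\mathbb R\to[0,1]$,
$$\int\phi(y+u/2)\,d\nu(y)\le e^\varepsilon\int\phi(y-u/2)\,d\nu(y)+\lim\delta.$$
By continuity this holds for all $|u|\le1$. If $\delta\to0$, then $\nu$ satisfies the constraint of Sec. II B, so $c\ge v(\varepsilon)$. Letting $\xi\to0$ gives the first claim. If $\delta<1$ is fixed, the inequality prevents $\nu$ from being a point mass, so $c>0$. ∎

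Privacy entered only in the last paragraph. The earlier steps show that *every* protocol with $\mathcal E=o(R_n)$ has $Y_{uL}/L\to u$ in probability. A Heisenberg-limited network therefore cannot ignore even a single outlier.

For the remaining lower bounds, we extract a clipping function from an arbitrary private protocol.

**Lemma 4 (Implicit clipping function).** Consider a range-free $\varepsilon$-private protocol for $q_g$, with $\varepsilon\le1$. For any distinct $x_0,\dots,x_k\in I$, there is an entire function $h$ of exponential type at most $t$ such that $h(x_0)=0$ and
$$\sup_{\mathbb R}|h|\le2\varepsilon\mathcal E,\qquad|h(x_r)-g(x_r)+g(x_0)|\le2k\mathcal E/n\quad\text{for all }r.$$

*Proof.* Projecting $Q$ onto $g(I)$ preserves privacy and does not increase the error, so assume that $Q$ is bounded. Let $h(x)=\mathbb EY_x-\mathbb EY_{x_0}$. Lemma 1 bounds its type.

The likelihood ratio of $Y_x$ to $Y_{x_0}$ lies in $[e^{-\varepsilon},e^\varepsilon]$. Hence $|h(x)|\le(e^\varepsilon-1)\mathbb E|Y_{x_0}-g(x_0)|\le2\varepsilon\mathcal E$.

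The bias $\mathbb E_{\boldsymbol\theta}[nQ]-nq_g(\boldsymbol\theta)$ has absolute value at most $\mathcal E$ on $I^n$. The quantity $h(x_r)-g(x_r)+g(x_0)$ is the difference between its averages over $\Theta^{x_r}$ and $\Theta^{x_0}$. Lemma 3 gives the last inequality. ∎

**Theorem 2 (Lower bound for all parameters).** Let $1/n\le\varepsilon\le1$, and let $R$ be as in Eq. (2). Every range-free $\varepsilon$-private protocol for the average has $\mathcal E\ge\frac1{256}\min\{n\Delta,R/\varepsilon\}$.

*Proof.* Write $m=\varepsilon\mathcal E$ and $N=n\varepsilon\ge1$. Apply Lemma 4 to the two endpoints of $I$. With Eq. (6), it gives
$$\Delta\le2m\big(\min\{1,t\Delta\}+1/N\big).$$
Thus $m\ge\Delta/4$ and $m\ge\frac14\min\{1/t,N\Delta\}$. These bounds prove the theorem when $R<16\Delta$ or $tR<2$.

Otherwise, let $k=\lfloor tR/2\rfloor\ge1$ and $\omega=\Delta/2R\le1/32$. Apply Lemma 4 at $x_r=R\omega\cos(\pi r/k)$, and put $G(w)=h(Rw)-Rw+x_0$. By Eq. (6), Lemma 2 applies with $M=2me^{2(k+1)}+2R$ and $\beta=2mk/N$. At $w=-1/32$, it gives
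$$\frac R{32}-2m\le|G(w)|\le\frac{2mk}N\Big(\frac R{8\Delta}\Big)^k+\frac{32M}{31}\Big(\frac2{31}\Big)^{k+1}.$$
The first term on the right is at most $m$, since $(R/\Delta)^k\le N$. The second is at most $m+R/64$, since $2e^2/31<1/2$. Hence $m\ge R/256$. ∎

### B. Screening protocol

To match Theorem 1, each node tests its field and joins the sum only if the test accepts. The test must reject fields in range with probability $o(1/n)$, and must also reject fields just beyond $R_n$.

Our test uses a rotor ancilla with angle $\varphi$ and angular momentum $\hat M=-i\partial_\varphi$. Given an integer $K$, let $\kappa=\lceil\sqrt K\rceil$ and prepare the normalized state $\psi\propto\cos^\kappa\varphi$. In time $T$, use the timed flip with $s=\frac T2\sin\varphi$ to apply $e^{i\lambda\sin\varphi}$, where $\lambda=\theta T/2$. Measure $\hat M$ and accept if $|\hat M|\le K$. Let $p(\lambda)$ be the acceptance probability.

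**Lemma 5 (Screening test).** For large $K$,
$$1-p(\lambda)\le\Big(\frac{|\lambda|^{K-\kappa}}{(K-\kappa)!}\Big)^2.$$
For each fixed $\xi>0$, we also have $\sup_{|\lambda|\ge(1+\xi)K}(\lambda/K)^4p(\lambda)\to0$ as $K\to\infty$.

The proof is in the Appendix.

**Algorithm 1 (Screening).** The parameters are $\xi\in(0,1)$ and $\varepsilon'\in(0,\varepsilon)$.

1. Set $K=\lceil\frac{1+\xi}2\frac{\ln n}{\ln\ln n}\rceil$, $T=(1-\xi)t$, and $L=2(1+\xi)K/T$.
2. Each node runs the test for time $T$ and keeps the result secret.
3. Share a pointer with $P=n\Delta$ and $s_{\max}=\xi t/2$. In the remaining time, each accepting node applies $e^{is\theta_i}$.
4. Let $f$ be the mixture of the optimal staircase density for $\varepsilon'$, with weight $1-\xi$, and $\mathrm{St}(2/\varepsilon')$, with weight $\xi$. Read out the pointer with noise $\eta$, where $\eta/2L$ has density $f$.

**Theorem 3 (Performance of screening).** Fix $t,\Delta,\varepsilon,\xi,\varepsilon'$. For large $n$, Algorithm 1 is range-free $\varepsilon$-private, and
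$$\limsup_{n\to\infty}\frac{\mathcal E^2}{(2R_n)^2}\le\frac{(1+\xi)^4}{(1-\xi)^2}\Big(v(\varepsilon')+\frac{4\xi}{\varepsilon'^2}\Big).$$

*Proof.* Let $A_i\in\{0,1\}$ indicate acceptance, so that $X=\sum_iA_i\theta_i$. By Lemma 5 and Stirling's formula, a field in $I$ is rejected with probability at most $n^{-1-\xi+o(1)}$. The tests are independent, so $\mathbb E(X-S)^2=o(1)$ uniformly on $I^n$. Equations (3) and (4) give $\mathcal E\le\sqrt{\mathbb E\eta^2}+O(1)$, which is the stated error bound.

For privacy, we use two properties of $f$. First, $f(y+u)\le e^{\varepsilon'}f(y)$ for $|u|\le1$, since both components satisfy this. Second, $f$ lies between two constant multiples of $(1+y^2)^{-2}$. Hence $f(y-u)\le C(1+u^4)f(y)$ for all $y$ and $u$, with $C$ independent of $n$.

The output depends on $\theta_j$ only through $(A_j\theta_j+\eta)/2L$. This variable has density
$$(1-p)f(y)+pf(y-\theta_j/2L),\qquad p=p(\theta_jT/2).$$
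If $|\theta_j|\le L$, this is a mixture of translates of $f$ by amounts in $[-\frac12,\frac12]$. If $|\theta_j|>L$, Lemma 5 and the second property show that it equals $(1+o(1))f(y)$, uniformly in $y$ and $\theta_j$. Any two such densities therefore have ratio at most $(1+o(1))e^{\varepsilon'}$, which is below $e^\varepsilon$ for large $n$. ∎

Letting $\xi\to0$ and then $\varepsilon'\to\varepsilon$ completes the proof of Eq. (1).

### C. Coherent clipping protocol

Screening relies on the field being static, since a spike that arrives after the test would pass through. We now allow a *disturbance* at each node, meaning any time-dependent Hamiltonian on its sensor and a local environment. Two situations are neighbors if they differ in the disturbance at one node.

The idea is to synthesize the phase $e^{isg(\theta)}$ by a circuit in which $s$ controls only three ancilla rotations. Let $g(x)=\sum_{r\ge1}g_rx^r$ be a nonzero real polynomial. Choose an integer $k\ge1$ and a step $0<\tau\le1/\Delta$, and set
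$$B=4\sum_r|g_r|\Big(\frac\pi{2\tau}\Big)^r.$$

**Lemma 6 (Clipping gate).** There is a circuit $W(s)$, smooth in $s\in\mathbb R$ and with sensing time $6k\tau$, that has the following properties.

(a) For a static field $\theta\in I$ and $|s|\le1/(4B)$,
$$\big\|W(s)|0\rangle-e^{isg(\theta)}|0\rangle\big\|\le4B|s|(\Delta\tau)^k.$$

(b) Under every disturbance, $\|W'(s)\|=O(B)$ and $\|W''(s)\|=O(B^2)$, with universal constants.

*Proof.* The Taylor coefficients of $\arcsin z$ are nonnegative and sum to $\pi/2$. We can therefore write
$$\big[g(\tau^{-1}\arcsin z)/B\big]^r=\sum_{m\ge r}c_{rm}z^m,\qquad\sum_m|c_{rm}|\le4^{-r}.$$
For $\theta\in I$, it follows that
$$e^{isg(\theta)}=\sum_{0\le r\le m}\frac{(iBs)^r}{r!}c_{rm}\sin^m(\theta\tau).$$
Let $\Phi$ be the part of this sum with $m\le k$. For $|s|\le1/(4B)$,
$$|\Phi-e^{isg(\theta)}|\le(e^{B|s|/4}-1)(\Delta\tau)^k\le\zeta,\qquad \zeta:=B|s|(\Delta\tau)^k\le\tfrac14.$$

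Fix a smooth, compactly supported $\chi$ with $|\chi|\le\frac12$ and $\chi(y)=y$ for $|y|\le\frac14$. Define a circuit $A(s)$ in four steps.

1. Prepare an index register with amplitude $\sqrt{|c_{rm}|/(2\,r!)}$ on each $(r,m)$ with $m\le k$. The squared amplitudes sum to at most $e^{1/4}/2<1$. Put the remaining weight on a dummy index with $m=0$.
2. Controlled on the index, apply the phase $i^r\,\mathrm{sgn}\,c_{rm}$. Rotate a flag qubit through the angle $\arccos(\chi(Bs)^r)$, so that it stays in $|0\rangle$ with amplitude $\chi(Bs)^r$. For the dummy index, flip the flag.
3. For $l=1,\dots,k$, apply $i\sigma^xe^{-i\theta\tau\sigma^x}$ to the $l$th work qubit if $l\le m$. This gate has $\langle0|\cdot|0\rangle$ entry $\sin\theta\tau$. The exponential is obtained by swapping the qubit into the sensor for time $2\tau$ between Hadamard gates. When $l>m$, a spin echo cancels it.
4. Undo step 1.

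Under the hypotheses of (a), $\langle0|A|0\rangle=\Phi/2$. Conjugating the sensor by $\sigma^x$ reverses a static field, so $A^\dagger$ also has a circuit of duration $2k\tau$. Let $\Gamma=1-2|0\rangle\langle0|$, and let $W$ be the circuit $-A\Gamma A^\dagger\Gamma A$. Direct expansion gives
$$W|0\rangle=\Phi|0\rangle+(1-|\Phi|^2)A|0\rangle.$$
Since $|1-|\Phi|^2|\le3\zeta$, this proves (a).

Under a general disturbance, the middle circuit need not invert $A$. However, $W(s)$ is still a product of three flag rotations and unitaries that do not depend on $s$. Because $|\chi|\le\frac12$, the rotation angles have first and second derivatives $O(B)$ and $O(B^2)$, uniformly in $r$. The product rule gives (b). ∎

The next lemma, a Sobolev multiplier estimate, turns this smoothness into pure differential privacy.

**Lemma 7 (Privacy from smoothness).** Let $U(s)$ be a smooth family of unitaries with $\|U'\|\le B_1$ and $\|U''\|\le B_1^2$. Let $\eta\sim\mathrm{St}(b)$. For any vectors $a_s$ indexed by a finite set of reals,
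$$\mathbb E\Big\|\sum_se^{is\eta}U(s)a_s\Big\|^2\le\Big(1+\frac{B_1}b+\frac{B_1^2}{b^2}\Big)^2\,\mathbb E\Big\|\sum_se^{is\eta}a_s\Big\|^2.$$

*Proof.* Let $\mathcal D=1-b^{-2}\partial_s^2$, whose Fourier symbol is $1+\eta^2/b^2$. By Plancherel's theorem and Cauchy–Schwarz,
$$\mathbb E\Big\|\sum_se^{is\eta}a_s\Big\|^2=c_b\sup_f\frac{|\sum_s\langle f(s),a_s\rangle|^2}{\|\mathcal Df\|_2^2}.$$
Here $c_b$ depends only on $b$, and $f$ ranges over nonzero vector-valued functions in the Sobolev space $H^2(\mathbb R)$.

Replacing $a_s$ by $U(s)a_s$ replaces $f$ by $U^\dagger f$ in the numerator. So it suffices to bound $\|\mathcal D(U^\dagger f)\|_2/\|\mathcal Df\|_2$. We have
$$\mathcal D(U^\dagger f)=U^\dagger\mathcal Df-2b^{-2}U'^\dagger f'-b^{-2}U''^\dagger f.$$
The symbol shows that $2\|f'\|_2/b$ and $\|f\|_2$ are each at most $\|\mathcal Df\|_2$. The ratio is therefore at most $1+B_1/b+B_1^2/b^2$. ∎

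**Algorithm 2 (Coherent clipping).** Write $\|g\|_I=\max_I|g|$.

1. Share a pointer with $P=2n\|g\|_I$ and $s_{\max}=\varepsilon/(4B)$.
2. Each node applies $W(s)$, controlled by its pointer qudit.
3. Read out the pointer with noise $\eta\sim\mathrm{St}(b)$, where $b=C_0B/\varepsilon$ for a large universal constant $C_0$.

**Theorem 4 (Performance of coherent clipping).** Let $0<\varepsilon\le1$. Algorithm 2 is $\varepsilon$-differentially private under arbitrary disturbances. It takes time $6k\tau$ and estimates $q_g$ with
$$\mathcal E=O\Big(\frac B\varepsilon+n^2\varepsilon\|g\|_I(\Delta\tau)^k\Big).\tag{7}$$
Consequently, the upper bound in Eq. (2) holds.

*Proof.* We begin with privacy. Adding $\eta$ to the readout is equivalent to multiplying branch $s$ by $e^{is\eta}$. The state before measurement then has the form $\sum_se^{is\eta}|s\rangle^{\otimes n}|\phi_s\rangle$, where $|\phi_s\rangle$ describes all other registers. A rank-one effect $|e\rangle\langle e|$ on the pointer has probability $\mathbb E\|\sum_se^{is\eta}a_s\|^2$, with $a_s=\langle e|s,\dots,s\rangle\,|\phi_s\rangle$.

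Changing the disturbance at node $j$ changes its circuit from $W_j$ to some $\widetilde W_j$. This replaces $a_s$ by $U(s)a_s$, where $U=\widetilde W_jW_j^\dagger$. By Lemma 6(b), Lemma 7 applies with $B_1=O(B)$. Choose $C_0$ so that $b\ge3B_1/\varepsilon$. The probability then grows by a factor of at most $(1+\varepsilon/3+\varepsilon^2/9)^2\le e^\varepsilon$. Summing over rank-one effects proves privacy for every measurement of the pointer.

For accuracy, let $\boldsymbol\theta\in I^n$. With exact phases, Eqs. (3) and (4) give error $O(B/\varepsilon)$. By Lemma 6(a), the actual state vector is within $n\varepsilon(\Delta\tau)^k$ of the exact one. The root-mean-square error of $nQ$ is a seminorm of the state vector, and it is at most $P$ on unit vectors. The triangle inequality gives Eq. (7).

Finally, take $g(x)=x$. If $R\ge n\varepsilon\Delta$, the output $Q=0$ attains Eq. (2). Otherwise $tR>1$, and we choose $k=\lceil2tR\rceil\le3tR$ and $\tau=1/(18R)$. Then $6k\tau\le t$, $B=O(R)$, and $(\Delta\tau)^k\le(n\varepsilon)^{-2}$. Equation (7) gives $\mathcal E=O(R/\varepsilon)$. ∎

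### D. Nonlinear functions

The classical recipe suggests estimating $q_g$ for one fixed saturating function $g$, such as a clip or $\tanh$. We now determine how well any fixed $g$ can be estimated.

The order of an entire function is $\rho=\limsup_{r\to\infty}\ln\ln\max_{|z|=r}|g(z)|/\ln r$. We set $\rho=\infty$ if $g$ has no entire extension. Let $a_D$ be the error of the best uniform approximation to $g$ on $I$ by polynomials of degree at most $D$. The Bernstein–Varga theorem [20] states that if $\limsup_D D\ln D/\ln(1/a_D)$ is finite, then $g$ extends to an entire function of that order.

**Theorem 5 (Scaling exponent).** Fix $t,\Delta>0$ and $0<\varepsilon\le1$. For every continuous nonconstant $g$,
$$\sup\{\alpha\ge0:\mathrm{MSE}^*=O(n^{-\alpha})\}=\min\{2,2/\rho\}.$$

*Proof.* Suppose that some protocols achieve $\mathrm{MSE}=O(n^{-\alpha})$ with $\alpha>0$. Lemma 4 with $k=1$ gives $|g(x_1)-g(x_0)|\le4\mathcal E$, so $\alpha\le2$.

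By Chebyshev's alternation theorem, there are $D+2$ points of $I$ such that every polynomial of degree at most $D$ differs from $g$ by at least $a_D$ at one of them. Apply Lemma 4 at these points, with $k=D+1$ and $n=k!$. By Eq. (6), the degree-$D$ Taylor polynomial of $h$ is within $2\mathcal E(t\Delta/2)^k/k!$ of $h$ on $I$. Therefore
$$a_D\le\frac{2\mathcal E}n\big(k+(t\Delta/2)^k\big)\le e^{O(D)}D^{-\alpha D/2}.$$
The Bernstein–Varga theorem gives $\rho\le2/\alpha$.

Conversely, suppose that $\rho<\infty$, and fix $\rho'>\max\{1,\rho\}$. We may assume $g(0)=0$. By Cauchy's estimates, the Taylor coefficients satisfy $|g_r|=O(r^{-r/\rho'})$. Let $D=\lceil\ln n/\ln\ln n\rceil$, so that $D^D=n^{1+o(1)}$ and $e^{O(D)}=n^{o(1)}$. Truncating $g$ at degree $D$ changes $q_g$ by at most $n^{-1/\rho'+o(1)}$ on $I^n$.

Run Algorithm 2 on the truncation, with $k=3D$ and $\tau=t/(18D)$. Then $(\Delta\tau)^k=n^{-3+o(1)}$. Using $(D/r)^r\le e^D$, we find
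$$B\le e^{O(D)}\max_{1\le r\le D}D^rr^{-r/\rho'}\le e^{O(D)}D^{D(1-1/\rho')}=n^{1-1/\rho'+o(1)}.$$
Equation (7) gives $\mathrm{MSE}\le n^{-2/\rho'+o(1)}$. Let $\rho'$ decrease to $\max\{1,\rho\}$. ∎

Thus every fixed moment of the fields has exponent 2, and the Gaussian $e^{-x^2}$ has exponent 1. The function $\tanh x$ has exponent 0, as does any clip with a corner inside $I$. This is why the clipping in our protocols must change with $n$.

## IV. Decentralized network

Coherent clipping also works without a curator. Reference [2] treats the verification of the shared entangled state as a black box. In the same spirit, we assume that the nodes hold the ideal pointer state.

**Theorem 6 (Coherent clipping with an honest fraction).** Suppose that at least $n/c$ nodes are honest, for a constant $c\ge1$. Then Eq. (7) is achievable in the honest setting without a curator. The dishonest nodes' entire view is $\varepsilon$-differentially private with respect to the disturbance at any honest node.

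*Proof.* The Student distribution is infinitely divisible [21]. Each node draws an independent centered share $\eta_i$, chosen so that $\lceil n/c\rceil$ shares sum to $\mathrm{St}(b)$. It applies $e^{is\eta_i}W(s)$, measures its qudit, and broadcasts the outcome. When all nodes are honest, the total noise variance is at most $cb^2$, so Eq. (7) holds.

The honest nodes' operations do not depend on messages, and they commute with all operations on the other qudits. The dishonest nodes' view can therefore be simulated from the whole pointer after the honest gates. At that stage the pointer carries $\mathrm{St}(b)$ noise, and any further shares are post-processing. The proof of Theorem 4 shows that every measurement of this state is $\varepsilon$-private. ∎

## V. Discussion

The assumption of bounded fields cannot be removed from Heisenberg-limited private sensing. Without it, the width $\Delta$ is replaced by an effective width of order $R$, which grows with the size of the network. At fixed time this costs a factor of order $\ln n/\ln\ln n$ in precision, so almost all of the advantage from entanglement survives. The effective width returns to $O(\Delta)$ exactly when $t\Delta=\Omega(\ln(n\varepsilon))$.

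Our protocols assume noiseless gates and shielded ancillas, and the screening test uses an ideal rotor. We have not determined whether the constant in Eq. (1) can be attained under arbitrary disturbances. The optimal range-free error with only one honest node also remains open.

## Appendix: The screening test has a sharp threshold

*Proof of Lemma 5.* Let $\Psi=e^{i\lambda\sin\varphi}\psi$, and let $\Pi$ project onto trigonometric polynomials of degree at most $K$. Then $p=\|\Pi\Psi\|^2$.

Replace the exponential by its Taylor polynomial of degree $K-\kappa-1$. The resulting vector lies in the range of $\Pi$, and it is within $|\lambda|^{K-\kappa}/(K-\kappa)!$ of $\Psi$. This proves the first claim.

For the second claim, let $|\lambda|\ge(1+\xi)K$. We combine two estimates. Conjugation by $e^{i\lambda\sin\varphi}$ turns $\hat M$ into $\hat M+\lambda\cos\varphi$. Since $\psi$ has degree $\kappa$,
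$$\|(\hat M^2-\lambda^2)\Psi\|\le\kappa^2+(2\kappa+1)|\lambda|+\lambda^2\|\psi\sin^2\varphi\|.$$
The right side is $o(\lambda^2)$ uniformly, because $\kappa=o(K)$ and $\psi$ concentrates where $\sin\varphi=0$. The left side is at least $(\lambda^2-K^2)\sqrt p$. Thus $p=o(1)$ uniformly.

Next, let $f$ be a trigonometric polynomial of degree at most $K$ and unit $L^2$ norm. Integration by parts gives
$$\int f\cos^\kappa\varphi\;e^{i\lambda\sin\varphi}\,d\varphi=\frac i\lambda\int f_1\cos^{\kappa-2}\varphi\;e^{i\lambda\sin\varphi}\,d\varphi,$$
where $f_1=f'\cos\varphi-(\kappa-1)f\sin\varphi$. This polynomial has degree at most $K+1$ and norm at most $K+\kappa$. Each further integration raises the degree by at most 1 and lowers the exponent by 2, so it again multiplies the norm by at most $K+\kappa$.

After three integrations, Cauchy–Schwarz and a supremum over $f$ give
$$\sqrt p\le\Big(\frac{K+\kappa}{|\lambda|}\Big)^3\frac{\|\cos^{\kappa-6}\varphi\|_2}{\|\cos^\kappa\varphi\|_2}=O\big((K/|\lambda|)^3\big),$$
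since the ratio of norms tends to 1 by Wallis's formula. Combining the two estimates yields $p=p^{1/3}p^{2/3}=o(1)\,(K/\lambda)^4$, uniformly in $|\lambda|\ge(1+\xi)K$. ∎
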